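# The Hierarchy of Prediction Settings in Pairwise Learning: Zero-Shot Prediction Reduces to Its Two One-Sided Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for pairs of objects can be tested on pairs in which neither object, one object or both objects are new. The last case, zero-shot prediction, is regarded as the hardest. The available guarantees for it concern particular algorithms or function classes, and they leave open how much harder it can be.

In this work we show that, for regression with noisy labels, it has no statistical difficulty of its own. Any learner for new rows and any learner for new columns of the label matrix can be combined into a zero-shot learner that uses twice the data and has at most a constant times the sum of their risks. This holds for every bounded target, all object distributions and every pattern of missing labels. We also determine how far the principle extends. In noiseless classification it loses exactly one logarithmic factor. For regression on $k$-tuples, passing from $r$ new objects to $k$ new objects raises the required number of objects per type from $n$ to order $n^{(k-1)/r}$, and this is optimal. The reduction is a single ridge regression for linear base learners. Under the Diffie–Hellman assumption it cannot be made efficient in general.

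## 1 Introduction to the hierarchy of prediction settings

### 1.1 Settings in pairwise learning

A pairwise model assigns a label to a dyad $(u,v)$, such as the affinity of a drug $u$ for a protein $v$. We call $u$ the instance and $v$ the task, and arrange the training labels in a matrix with one row per instance and one column per task. Stock et al. (2018) organize the field around four prediction settings:

- **Setting A**: both objects occur in the training set;
- **Setting B**: the instance is new and the task occurs in the training set;
- **Setting C**: the instance occurs in the training set and the task is new;
- **Setting D**: both objects are new.

Measured performance differs widely between these settings (Park and Marcotte, 2012), and Setting D is at least as hard as the others. Our question is whether it can be much harder than B and C together. There is reason to expect so. A learner for Setting B may rely entirely on the labels in the column of $v$, and a learner for Setting C on those in the row of $u$. In Setting D neither set of labels exists.

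### 1.2 Datasets, learners and risks

Throughout, $[n]=\{1,\dots,n\}$, all maps are measurable, and predictions lie in a closed convex subset $\mathcal A$ of a Euclidean space with diameter at most one.

**Definition 1 (Problem and dataset).** A *problem* consists of a distribution $\mu$ of instances, a distribution $\nu$ of tasks, a label distribution $P_{u,v}$ for every dyad, and a target $f(u,v)\in\mathcal A$. A *pattern* is any set $E\subseteq[m]\times[q]$. A *dataset* $S$ with pattern $E$ consists of independent objects $u_1,\dots,u_m\sim\mu$ and $v_1,\dots,v_q\sim\nu$, together with labels $Y_{ij}\sim P_{u_i,v_j}$ for $(i,j)\in E$ that are independent given the objects. It is *complete* if $E=[m]\times[q]$.

**Definition 2 (Risks).** Let $u\sim\mu$ and $v\sim\nu$ be independent of each other and of $S$. Learners $\mathsf B,\mathsf C,\mathsf D$ for Settings B, C, D have risks

$$R_B=\frac1q\sum_{j=1}^q\mathbb E\|\mathsf B(S;u,j)-f(u,v_j)\|^2,\qquad R_C=\frac1m\sum_{i=1}^m\mathbb E\|\mathsf C(S;i,v)-f(u_i,v)\|^2,$$

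$$R_D=\mathbb E\|\mathsf D(S;u,v)-f(u,v)\|^2 .$$

For a class of problems, the minimax risks $R_B^*(E),R_C^*(E),R_D^*(E)$ are the infima over learners of the worst risk in the class.

Averaging a randomized learner over its internal randomness does not increase its risk, so base learners are taken to be deterministic. We write $2E$ for two copies of $E$ on disjoint rows and columns. Three label models will be used.

- **Gaussian regression**: $\mathcal A=[0,1]$ and $P_{u,v}=N(f(u,v),\tau^2)$, with $\tau>0$ known.
- **Bounded regression**: $\mathcal A=[0,1]$ and $P_{u,v}$ is an unknown distribution on $[-1,2]$ with mean $f(u,v)$. A class may restrict $(\mu,\nu,f)$ in any way, but contains all such label distributions.
- **Classification**: the label is a deterministic element of $\{0,\dots,b-1\}$, with $b\ge2$, and equals the target. The classes are identified with the vertices of a regular simplex $\mathcal A$ with unit edges.

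In classification, the risk of a learner that outputs vertices is its error rate. Rounding any other learner to the nearest vertex gives an error rate of at most four times its risk.

### 1.3 Scope and objectives of this paper

Our aim is to compare the settings themselves, with no assumption on the structure of the target. The results are as follows.

- **Setting D reduces to Settings B and C** (Theorem 1 and Corollary 1). For every pattern and every class of problems, in bounded regression or in Gaussian regression with $\tau=1$,

$$\max\{R_B^*(2E),R_C^*(2E)\}\le R_D^*(E),\qquad R_D^*(2E)\le 11R_B^*(E)+7R_C^*(E).$$

  There is no additive term. This matters because the risks can be of order $1/(mq)$, although at most $\min(m,q)$ training dyads are independent.
- **For linear base learners the reduction has a closed form** (Theorem 2). This covers independent-task, Kronecker and two-step kernel ridge regression (KRR).
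- **For $k$-tuples the lower levels of the hierarchy separate, with an exact exponent** (Theorems 3 and 4). Suppose that $n$ objects per type suffice for all regression settings with at most $r$ new objects. Then order $n^{(k-1)/r}$ objects suffice for zero-shot prediction, and this many can be necessary. The same theorems give the exact logarithmic loss in classification.
- **Setting D does have a computational difficulty of its own** (Theorem 5).

Section 2 describes the methods, Section 3 contains the theorems and their proofs, and Section 4 discusses earlier work. Four standard facts are collected in the appendix.

## 2 Two-step learning with arbitrary base learners

In this section we fix learners $\mathsf B$ and $\mathsf C$ for a pattern $E$, and a test dyad $(u,v)$.

### 2.1 The plain two-step method

The learner $\mathsf B$ supplies a predicted row for the new instance,

$$z_j=\mathsf B(S;u,j),\qquad j\in[q].$$

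For $i\in[m]$ and any vector of labels $y=(y_1,\dots,y_q)$, let $S^{i,y}$ be the dataset $S$ with $u_i$ replaced by $u$ and each observed $Y_{ij}$ in row $i$ replaced by $y_j$. The learner $\mathsf C$ extends this row to a function of the task,

$$g_{i,y}(\cdot)=\mathsf C(S^{i,y};i,\cdot).$$

The plain two-step method predicts $g_{i,z}(v)$. For complete data, with KRR along columns and rows as base learners, this is two-step KRR. In general it has no guarantee, because $\mathsf C$ is only known to work on real rows and $z$ is not one. Subsection 3.4 gives an example in which it fails.

### 2.2 Simulated labels

Our remedy is to treat $z$ as the centre of a prior on the missing row.

**Definition 3 (Simulator and divergence).** A *simulator* assigns a label distribution $Q(a)$ to every $a\in\mathcal A$. The *divergence* $\Delta$ of a learner is defined like its risk $R$, with the loss $\|a-f(u,v)\|^2$ of a prediction $a$ replaced by $\mathrm{KL}(P_{u,v}\,\|\,Q(a))$.

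In Gaussian regression we take $Q(a)=N(a,\tau^2)$. In classification we fix $\varepsilon\in(0,\frac12]$, give mass $1-\varepsilon$ to the vertex nearest to $a$, and spread the remaining mass evenly over all classes. The divergence of one prediction is then at most $2\varepsilon$ if that vertex is correct, and at most $\log(b/\varepsilon)$ otherwise. Hence

$$\Delta=\frac{R}{2\tau^2}\ \ \text{(Gaussian regression)},\qquad \Delta\le2\varepsilon+4R\log\frac b\varepsilon\ \ \text{(classification)}.\tag{1}$$

### 2.3 The validated two-step method

A dataset with pattern $2E$ consists of two independent datasets $S$ and $S'$ with pattern $E$. Denote the tasks of $S'$ by $v'_1,\dots,v'_q$. The method proceeds as follows.

1. Compute $z_j=\mathsf B(S;u,j)$ and $z'_j=\mathsf B(S';u,j)$ for all $j\in[q]$.
2. Let $\pi$ be the distribution of $(i,y)$ under which $i$ is uniform on $[m]$ and $y_j\sim Q(z_j)$, all independently.
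3. Reweight each candidate by its agreement with the second predicted row:

$$d\hat\pi(i,y)\propto\exp\Big(-2\sum_{j=1}^q\|g_{i,y}(v'_j)-z'_j\|^2\Big)\,d\pi(i,y).\tag{2}$$

4. Predict the average of $g_{i,y}(v)$ under $\hat\pi$.

### 2.4 Three-step ridge regression

Suppose that the labels are real and that $\mathsf C$ is real-valued and affine in the labels of the row it extends:

$$g_{i,y}(v)=g_{i,z}(v)+\langle h(v),y-z\rangle .$$

Here $h(v)\in\mathbb R^q$ may depend on $S$, $u$ and $i$. The three KRR methods named above have this form when their kernels and hyperparameters do not depend on the labels. We then draw $i$ uniformly and replace Eq. (2) by

$$\hat y=\arg\min_{y\in\mathbb R^q}\ \sum_{j=1}^q\big(g_{i,y}(v'_j)-z'_j\big)^2+\|y-z\|^2.\tag{3}$$

The prediction is $g_{i,\hat y}(v)$, clipped to $[0,1]$. The third step is a $q\times q$ linear system and has no hyperparameter.

## 3 Theoretical considerations

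Subsections 3.1 and 3.2 analyze the two new methods. Subsection 3.3 treats tuples, Subsection 3.4 gives matching lower bounds, and Subsection 3.5 concerns computation. We write $\rho[\phi]$ for the average of $\phi$ under a distribution $\rho$.

### 3.1 Equivalence between Setting D and Settings B and C

**Theorem 1 (Setting D).** *For every problem, pattern and simulator, and for all learners $\mathsf B$ and $\mathsf C$, the validated two-step method satisfies*

$$R_D\le10R_B+7R_C+2\Delta_B,$$

*where $\Delta_B$ is the divergence of $\mathsf B$.*

*Proof.* For a function $g$ of the task, put

$$L(g)=\int\|g-f(u,\cdot)\|^2d\nu,\qquad \hat L(g)=\frac1q\sum_j\|g(v'_j)-f(u,v'_j)\|^2,$$

$$\tilde L(g)=\frac1q\sum_j\|g(v'_j)-z'_j\|^2,\qquad e=\frac1q\sum_j\|z'_j-f(u,v'_j)\|^2 .$$

Then $\mathbb Ee=R_B$, $\hat L\le2\tilde L+2e$ and $\tilde L\le2\hat L+2e$. We regard the three losses as functions of $(i,y)$ through $g_{i,y}$.

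We first introduce a comparison distribution, which the method does not know. Given $(S,u)$, let $\rho$ draw $i$ uniformly and $y_j\sim P_{u,v_j}$, all independently. For each $i$, the resulting $S^{i,y}$ has the law of a real dataset with $u$ as its $i$-th instance, and the tasks $v'_j$ are independent of it. Moreover, $\rho$ and $\pi$ are product distributions. Therefore

$$\mathbb E\,\rho[\hat L]=R_C,\qquad \mathbb E\,\mathrm{KL}(\rho\|\pi)=q\Delta_B.\tag{4}$$

Next we bound the true loss under $\hat\pi$. Let $c_0=1-\exp(-1)$, so that $\exp(-x)\le1-c_0x$ on $[0,1]$. Given $(S,u)$, the prior $\pi$ and all functions $g_{i,y}$ are fixed, while the $v'_j$ are independent with law $\nu$. For each $(i,y)$ this gives

$$\mathbb E\big[\exp(-q\hat L)\mid S,u\big]\le(1-c_0L)^q\le\exp(-qc_0L).$$

Hence $\mathbb E\,\pi[\exp(qc_0L-q\hat L)]\le1$. By Property 1,

$$q\,\hat\pi[c_0L-\hat L]-\mathrm{KL}(\hat\pi\|\pi)\le\log\pi[\exp(qc_0L-q\hat L)].$$

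The right side has nonpositive expectation by Jensen's inequality, so

$$c_0\,\mathbb E\,\hat\pi[L]\le\mathbb E\Big(\hat\pi[\hat L]+\frac{\mathrm{KL}(\hat\pi\|\pi)}q\Big)\le2R_B+\mathbb E\Big(2\hat\pi[\tilde L]+\frac{\mathrm{KL}(\hat\pi\|\pi)}q\Big).$$

By Property 1 again, $\hat\pi$ minimizes the last bracket over all distributions. We may thus replace it by $\rho$, and Eq. (4) yields

$$c_0\,\mathbb E\,\hat\pi[L]\le2R_B+2(2R_C+2R_B)+\Delta_B=6R_B+4R_C+\Delta_B .$$

Convexity gives $R_D\le\mathbb E\,\hat\pi[L]$, and $1/c_0<1.6$. ∎

Informally, the real row differs from the simulated one by $q\Delta_B$ nats, and selecting among candidates on $q$ validation tasks divides this cost by $q$. The errors of $\mathsf B$ may be biased and dependent, and $\mathsf C$ need not be stable.

The only independence needed between $S$ and $S'$ is that the tasks of $S'$ are independent of $S$. The two halves may therefore share their instances, so a complete $m\times2q$ dataset is enough.

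**Corollary 1 (Settings B, C and D).** *For every pattern $E$ and every class of Gaussian regression problems with noise variance $\tau^2$,*

$$\max\{R_B^*(2E),R_C^*(2E)\}\le R_D^*(E),\qquad R_D^*(2E)\le(10+\tau^{-2})R_B^*(E)+7R_C^*(E).$$

*The same inequalities hold in bounded regression, with $\tau$ replaced by $1$.*

*Proof.* An object in one copy of $E$ is new to a Setting D learner trained on the other copy. This proves the first inequality. For the second, apply Theorem 1 and Eq. (1) to learners whose worst risks approach $R_B^*(E)$ and $R_C^*(E)$.

In bounded regression, first round every label independently to $-1$ or $2$, preserving its mean. The result is a dataset from a problem in the class with the same $(\mu,\nu,f)$. Let $Q(a)$ be the distribution on $\{-1,2\}$ with mean $a$. Its two masses lie in $[\frac13,\frac23]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

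$$\mathrm{KL}(Q(f)\|Q(a))\le\frac{(f-a)^2/9}{2/9}=\frac{(f-a)^2}2 .$$

Theorem 1 therefore applies to the rounded problem with $\Delta_B\le R_B/2$. ∎

In particular, for complete $n\times n$ datasets, a class can be learned at rate $n^{-\alpha}$ in Setting D if and only if it can be learned at that rate in both B and C.

The other distinctions between the settings remain. Consider $f(u,v)=\frac12(f_1(u)+f_2(v))$ with arbitrary $[0,1]$-valued $f_1,f_2$ and objects uniform on $[0,1]$. The row mean plus the column mean minus the overall mean estimates $f(u_i,v_j)$ with risk $O(1/n)$, so Setting A is easy, whereas B and C have constant minimax risk. Taking $f_2=0$ makes C easy and leaves B hard.

### 3.2 Linear base learners

When $\mathsf C$ is affine, nothing has to be known about the noise.

**Theorem 2 (Setting D, linear learners).** *Suppose that $P_{u,v}$ has mean $f(u,v)\in[0,1]$ and finite variance at least $\tau^2>0$. Let $\mathsf B$ be arbitrary and let $\mathsf C$ be affine as in Subsection 2.4. For every pattern, three-step ridge regression satisfies*

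$$R_D\le8R_B+\max\{4,2\tau^{-2}\}R_C .$$

*Proof.* Let $y^*=(f(u,v_j))_{j\in[q]}$ and $R_0=\mathbb E(g_{i,y^*}(v)-f(u,v))^2$. A real row equals $y^*$ plus conditionally independent centred noise. The bias–variance decomposition therefore gives

$$R_C\ge R_0+\tau^2\,\mathbb E\|h(v)\|^2.\tag{5}$$

Let $\ell_y(v)$ be the squared error of the clipped value of $g_{i,y}(v)$. Let $L(y)$ be its mean under $\nu$ and $\hat L(y)$ its average over the $v'_j$. Define $e$ and $\tilde L(y)$ as in the previous proof, without clipping, and put

$$\Xi=\sup_y\Big\{L(y)-\hat L(y)-\frac2q\|y-z\|^2\Big\}.$$

Condition on $(S,u,i)$ and symmetrize with independent uniform signs $\sigma_j$. The loss $\ell_y(v)$ is a $2$-Lipschitz function of $\langle h(v),y-z\rangle$, so Property 3 gives

$$\begin{aligned}\mathbb E\,\Xi&\le\frac2q\,\mathbb E\sup_y\Big\{\sum_j\sigma_j\ell_y(v'_j)-\|y-z\|^2\Big\}\\&\le\frac2q\,\mathbb E\sup_y\Big\{2\sum_j\sigma_j\langle h(v'_j),y-z\rangle-\|y-z\|^2\Big\}\\&=\frac2q\,\mathbb E\Big\|\sum_j\sigma_jh(v'_j)\Big\|^2=2\,\mathbb E\|h(v)\|^2 .\end{aligned}$$

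Since $\hat L\le2\tilde L+2e$ and $\hat y$ solves Eq. (3),

$$L(\hat y)\le\Xi+2e+2\Big(\tilde L(\hat y)+\frac{\|\hat y-z\|^2}q\Big)\le\Xi+2e+2\Big(\tilde L(y^*)+\frac{\|y^*-z\|^2}q\Big).$$

We have $\mathbb E\tilde L(y^*)\le2R_0+2R_B$ and $\mathbb E\|y^*-z\|^2=qR_B$. Hence $R_D\le8R_B+4R_0+2\,\mathbb E\|h(v)\|^2$, and Eq. (5) completes the proof. ∎

### 3.3 Labels that depend on more than two objects

Now let a label belong to a tuple $x=(x_1,\dots,x_k)$ of objects of $k$ types, for example a drug, a protein and a cell line. A dataset of *size* $n$ has $n$ independent objects of each type and conditionally independent labels on all $n^k$ cells.

For $J\subseteq[k]$, the test tuple of **Setting $J$** consists of new objects of the types in $J$ and the first training object of every other type. Since the objects can be permuted, this convention is equivalent to averaging over the training objects. We denote the minimax risk by $R_J^*(n)$ and put

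$$R_r^*(n)=\max_{|J|\le r}R_J^*(n).$$

In this subsection and the next, $1\le r<k$ and $0<\varepsilon\le\frac12$. We treat two models together by setting

$$\Lambda=1\ \ \text{(Gaussian regression, }\tau=1),\qquad\Lambda=\log(b/\varepsilon)\ \ \text{(classification)}.$$

In both cases $\Lambda\ge1$, and Eq. (1) gives

$$\Delta\le6\Lambda\max\{R,\varepsilon\}.\tag{6}$$

The symbols $c_k$ and $C_k$ denote positive constants that depend only on $k$.

A new object now has about $n^{k-1}$ missing labels, which is more than $n$ validation objects can pay for. We will validate on an $r$-dimensional grid of side $s$. Although such a grid contains only $s$ independent tuples, the next lemma lets us use all $s^r$ cells.

Let $\Omega=[s]^r$. For a prefix $p\in[s]^l$ with $0\le l\le r$, let $\Omega_p$ be the set of cells that begin with $p$. For an array $a$ on $\Omega$ and $\Omega'\subseteq\Omega$, write $\|a\|_{\Omega'}^2=\sum_{t\in\Omega'}\|a(t)\|^2$.

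**Lemma 1 (Nested exponential weights).** *Let $\pi$ be a distribution on a family of arrays $g:\Omega\to\mathcal A$, and let $z^1,\dots,z^r:\Omega\to\mathcal A$. There is a prediction rule $\hat g$ such that $\hat g(t)$ uses $z^l$ only at cells $t'$ with $t'_l<t_l$, and such that for every distribution $\rho$,*

$$\|\hat g-z^r\|_\Omega^2\le2\,\mathrm{KL}(\rho\|\pi)+2^{r-1}\rho\big[\|g-z^1\|_\Omega^2\big]+\sum_{l=1}^{r-1}2^{r-l}\|z^l-z^{l+1}\|_\Omega^2 .$$

*Proof.* Put $\eta_l=2^{r-l-1}$ and $\pi_\emptyset=\pi$. For $p$ of length $l-1$ and $a\in[s]$, define

$$d\pi_{(p,a)}\propto\exp\Big(-\eta_l\sum_{a'<a}\|g-z^l\|^2_{\Omega_{(p,a')}}\Big)\,d\pi_p .$$

Let $\hat g(t)=\pi_t[g(t)]$. This rule uses only the permitted values of each $z^l$. Define

$$M_l(p)=-\log\pi_p\big[\exp(-\eta_l\|g-z^l\|^2_{\Omega_p})\big].$$

For $p$ of length $l-1$, the normalizing constants telescope:

$$\sum_{a=1}^sM_l((p,a))=M_l(p).$$

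For $p$ of length $l$ with $1\le l<r$, the relation $\eta_l=2\eta_{l+1}$ and the inequality $\|g-z^{l+1}\|^2\le2\|g-z^l\|^2+2\|z^l-z^{l+1}\|^2$ give

$$M_{l+1}(p)\le M_l(p)+\eta_l\|z^l-z^{l+1}\|^2_{\Omega_p}.$$

The totals $\Sigma_l=\sum_{p\in[s]^l}M_l(p)$ therefore satisfy $\Sigma_{l+1}\le\Sigma_l+\eta_l\|z^l-z^{l+1}\|_\Omega^2$. By Property 1,

$$\Sigma_1=M_1(\emptyset)\le\mathrm{KL}(\rho\|\pi)+\eta_1\rho\big[\|g-z^1\|^2_\Omega\big].$$

Finally, $\eta_r=\frac12$, so Property 2 gives $\frac12\|\hat g-z^r\|_\Omega^2\le\Sigma_r$. Chaining these inequalities proves the lemma. ∎

**Lemma 2 (One more new object).** *Let $I\subsetneq J$ with $|I|=r$, let $n'\ge n$, and let $s\ge1$. Suppose that on every problem of a class:*

- *a learner $\mathsf L$ for Setting $I$ at size $n$ has risk at most $\delta$;*
- *for every $J'\subsetneq J$, a learner $\mathsf L_{J'}$ for Setting $J'$ at size $n'$ has risk at most $\delta$ and divergence at most $\Delta$.*

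*Then some learner for Setting $J$ at size $n'+s$ has, on every problem of the class, risk at most*

$$2^{r+4}\delta+4k\,\Delta\,n^{k-1}/s^r .$$

*Proof.* Renumber the types so that $I=[r]$. Let $F=J\setminus I$, and let $x$ be the test tuple. Call the first $n'$ objects of each type, with their labels, the *base block*.

*The prior.* Form a grid $G$ from the first $n$ objects of each type, replacing the first object of every type $l\in F$ by $x_l$. At most $kn^{k-1}$ cells of $G$ contain an inserted object and so lack a label. Each such cell $c$ has new objects in a set of types $F_c\subseteq F\subsetneq J$ and base objects elsewhere. Applying $\mathsf L_{F_c}$ to the base block, reordered so that these base objects come first, gives a prediction $z_c$.

Define $\pi=\bigotimes_cQ(z_c)$ and $\rho=\bigotimes_cP_c$ on the vector $y$ of missing labels. Then

$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\le kn^{k-1}\Delta .$$

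*The validation grid.* Draw $t^*$ uniformly from $\Omega$. For each $l\in I$, make a list $w_{l,1},\dots,w_{l,s}$ with $x_l$ in position $t^*_l$ and training objects from outside the base block in the other positions. For $t\in\Omega$, let

$$x(t)=(w_{1,t_1},\dots,w_{r,t_r},x_{r+1},\dots,x_k).$$

Thus $x(t^*)=x$. Let $g_y(t)$ be the prediction for $x(t)$ made by $\mathsf L$ from $G$ completed with $y$. Let $z^l(t)$ be the prediction for $x(t)$ made by $\mathsf L_{J\setminus\{l\}}$ from the base block, after its first object of type $l$ has been replaced by $w_{l,t_l}$ together with the labels of that object.

Computing $z^l(t)$ requires only base labels and labels of $w_{l,t_l}$ combined with base objects. These are available whenever $t_l\ne t^*_l$. The value $\hat g(t^*)$ of Lemma 1 can therefore be computed, and it is our prediction.

*The risk.* For the analysis, also draw labels for each test object $x_l$, $l\in I$, combined with base objects. All arrays are then defined on the whole of $\Omega$. The members of each list, with their labels, are independent and identically distributed given the base block. Hence the joint law of the arrays, the tuples $x(t)$, $\pi$ and $\rho$ does not depend on $t^*$. The risk consequently equals

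$$s^{-r}\,\mathbb E\sum_{t\in\Omega}\|\hat g(t)-f(x(t))\|^2 .$$

Under $\rho$, the completed grid $G$ has the law of a real dataset. So $g_y(t)$ under $\rho$, as well as every $z^l(t)$, has mean squared distance at most $\delta$ from $f(x(t))$. Any two of them have mean squared distance at most $4\delta$. Lemma 1 now gives

$$s^{-r}\,\mathbb E\|\hat g-z^r\|_\Omega^2\le2kn^{k-1}\Delta/s^r+4\delta\,(2^{r-1}+2^r-2).$$

The risk is at most twice this quantity plus $2\delta$, which implies the stated bound. ∎

**Theorem 3 (All settings for $k$-tuples).** *Every class with $R_r^*(n)\le\varepsilon$ satisfies*

$$R^*_{r+1}(N)\le C_k\,\varepsilon\Big(1+\frac{\Lambda n^{k-1}}{N^r}\Big)\qquad\text{for }N\ge2n,\tag{7}$$

$$R^*_k(N)\le C_k\,\varepsilon\qquad\text{for }N\ge k\big\lceil(\Lambda n^{k-1})^{1/r}\big\rceil.\tag{8}$$

*Proof.* Choose learners with worst risk at most $2\varepsilon$ for all settings with at most $r$ new objects. Eq. (7) follows from Eq. (6) and Lemma 2 with $n'=n$ and $s=N-n\ge N/2$.

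For Eq. (8), take $s=\lceil(\Lambda n^{k-1})^{1/r}\rceil\ge n$ and $\delta_i=2\varepsilon(2^{r+4}+24k)^{i-r}$. We claim that, for $r\le i\le k$, all settings with at most $i$ new objects have learners with risk at most $\delta_i$ at size $n+(i-r)s$.

The claim holds for $i=r$. Suppose it holds for $i$, and let $|J|=i+1$. Apply Lemma 2 with one of the *original* size-$n$ learners as $\mathsf L$, with $n'=n+(i-r)s$, and with $\Delta=6\Lambda\delta_i$. The resulting risk is at most $(2^{r+4}+24k)\delta_i=\delta_{i+1}$. Settings with fewer new objects simply ignore the additional data. This proves the claim, and the final size is $n+(k-r)s\le ks$. ∎

For $r=k-1$ in Gaussian regression, Eq. (7) gives $R_k^*(2n)\le C_kR^*_{k-1}(n)$. So for every $k$, the zero-shot setting is no harder than the $k$ settings directly below it taken together.

### 3.4 Optimality of the bounds

To match Theorem 3, we give each object a secret key and spread a weak encoding of that key over its labels. Ignoring these labels in prediction costs little. Reading them reveals the key of a training object, but the key of a new object cannot be read.

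**Theorem 4 (Lower bound for $k$-tuples).** *Suppose that $\varepsilon n^{k-1}\ge C_k\log(1/\varepsilon)$. For every $N\ge1$ there is a finite class of problems, all with the same object distributions, such that $R_r^*(n)\le\varepsilon$ and*

$$R_J^*(N)\ge c_k\min\Big\{1,\ \varepsilon\Big(1+\frac{\Lambda n^{k-1}}{N^r}\Big)\Big\}\qquad\text{for every }J\supseteq[r+1].$$

*Proof.* The construction has parameters $p\in(0,1]$ and $\gamma\in[0,1]$, chosen below. Put $d=\lceil2pN\rceil+1$.

*The class.* An object of type $l\le r+1$ carries a vector $\xi_l\in\mathbb F_2^d$, which is drawn uniformly with probability $p$ and is zero otherwise. The problems are indexed by the $(r+1)$-linear forms $T$ on $\mathbb F_2^d$. The *key* $K_l(\xi_l)$ is the $r$-linear form obtained by fixing the $l$-th argument of $T$ at $\xi_l$. There are $2^{d^r}$ possible keys.

Each tuple $x$ has a visible *role* $\omega_x$, uniform on $\{0,\dots,r+1\}$, and an independent visible *codebook* $\chi_x$, which assigns independent values to all possible keys. In regression a value is uniform on $\{0,\gamma\}$. In classification it is $0$ with probability $1-\gamma^2$, and is otherwise uniform on the other classes.

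To make these data functions of the objects, give every object an identifier uniform on $[M]$. Give every object of type 1 a table with an independent pair $(\omega,\chi)$ for each $(k-1)$-tuple of identifiers. All components of an object are independent. The pair $(\omega_x,\chi_x)$ is read from the table of $x_1$ at the identifiers of $x_2,\dots,x_k$. Take $M\ge3kn^2/\varepsilon$. Then, except with probability $\varepsilon/3$, the identifiers of each type are distinct in a dataset of size $n$. In that case the pairs of all cells are independent.

The target is

$$f_T(x)=\begin{cases}T(\xi_1,\dots,\xi_{r+1})\in\{0,1\}&\text{if }\omega_x=0,\\ \chi_x(K_l(\xi_l))&\text{if }\omega_x=l\ge1\text{ and }\xi_l\ne0,\\0&\text{otherwise.}\end{cases}$$

*Setting $J$ is hard.* Draw $T$ uniformly. For $l\le r+1$, let $V_l$ be the span of the $N$ training vectors of type $l$. By Markov's inequality, $\dim V_l\le2pN\le d-1$ with probability at least $\frac12$. The test vector $\xi_l$ thus lies outside $V_l$ with probability at least $p/4$, independently over $l$.

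Condition on all objects, and suppose that $\omega_x=0$ and $\xi_l\notin V_l$ for all $l\le r+1$. Choose linear functionals $\lambda_l$ that vanish on $V_l$ and satisfy $\lambda_l(\xi_l)=1$. The involution

$$T\mapsto T+\lambda_1\otimes\dots\otimes\lambda_{r+1}$$

preserves all training keys, and hence the law of all training labels. It exchanges the values $0$ and $1$ of $f_T(x)$. The conditional risk of every learner is then at least $\frac14$, so

$$R_J^*(N)\ge\frac{(p/4)^{r+1}}{4(r+2)}.\tag{9}$$

*The parameters.* Put

$$a=\frac1{54(r+2)},\qquad c=\frac a{2\cdot4^r},\qquad\theta=\min\Big\{1,\frac{c\,\varepsilon\Lambda n^{k-1}}{N^r}\Big\},\qquad p^{r+1}=\max\{\theta,\varepsilon\}.$$

Eq. (9) then gives the asserted lower bound. It remains to choose $\gamma$ so that $R_r^*(n)\le\varepsilon$.

If $\theta<\varepsilon$, take $\gamma=0$. Always predicting $0$ then has risk at most $p^{r+1}=\varepsilon$. Otherwise take $\gamma^2=\varepsilon/(3p)$, which is at most $\sqrt\varepsilon/3$ because $p\ge\sqrt\varepsilon$. Set $H=\varepsilon n^{k-1}/p=3\gamma^2n^{k-1}$. Since $(pN)^r=\theta N^r/p\le c\Lambda H$ and $d\le4\max\{pN,1\}$,

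$$d^r\le a\Lambda H/2+4^r.\tag{10}$$

*Settings with at most $r$ new objects are easy.* Some $x_l$ with $l\le r+1$ is a training object. Predict $0$ if $\omega_x\ne0$ or $\xi_l=0$. This contributes at most $p\gamma^2=\varepsilon/3$ to the risk. In the remaining case, estimate the key of $x_l$ by maximum likelihood from those of its $n^{k-1}$ cells that have role $l$, and evaluate the estimate at the other $r$ vectors. The prediction is exact if the key is correct. We bound the probability of a wrong key, given $\xi_l\ne0$ and distinct identifiers.

In regression, fix a wrong key. For one cell of role $l$, the square root of its likelihood ratio against the true key has expectation

$$\tfrac12\big(1+\exp(-\gamma^2/8)\big)\le1-\gamma^2/18 .$$

By Markov's inequality, the wrong key is at least as likely as the true one with probability at most

$$\Big(1-\frac{\gamma^2}{18(r+2)}\Big)^{n^{k-1}}\le\exp(-aH).$$

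In classification, the number of cells with role $l$ and a nonzero label is binomial with mean $W=H/(3(r+2))$. By the Chernoff bound, it is below $W/2$ with probability at most $\exp(-W/8)\le\exp(-aH)$. A fixed wrong key reproduces each nonzero label independently with probability

$$\gamma^2/(b-1)\le\sqrt{\varepsilon/b}=\exp(-\Lambda/2).$$

If there are at least $W/2$ such labels, it reproduces them all with probability at most $\exp(-\Lambda W/4)\le\exp(-a\Lambda H)$.

In both models, a union bound over the keys and Eq. (10) bound the decoding error by

$$\exp(-aH)+\exp(d^r-a\Lambda H)\le\big(1+\exp(4^r)\big)\exp(-aH/2).$$

This is at most $\varepsilon/3$ for a suitable $C_k$, because $H\ge\varepsilon n^{k-1}\ge C_k\log(1/\varepsilon)$. Together with the zero predictions and the identifier collisions, the risk is at most $\varepsilon$. ∎

Under the condition of Theorem 4, Eq. (7), truncated at one, is therefore exact up to constants at every $N\ge2n$. The size in Eq. (8) is also of the right order. For triples, learners that handle any single new object at size $n$ guarantee zero-shot regression of comparable quality only at a size of order $n^2$. For pairs in classification, the worst zero-shot risk at size $2n$ is of order $\min\{1,\varepsilon\log(b/\varepsilon)\}$. Letting $b$ grow shows that the divergence cannot be omitted from Theorem 1.

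The construction also shows why validation is needed. Take $k=2$, $p=d=1$ and $\gamma^2=\varepsilon/3$. The two learners in the proof still have risk at most $\varepsilon$. However, the Setting B learner predicts $0$ in exactly those cells from which the Setting C learner reads the key. Their plain two-step combination thus does not depend on $T$, and its risk is at least $1/48$ for one of the two forms $T$.

### 3.5 Computational hardness of the general reduction

The average in Eq. (2) may be expensive to compute, and in general no efficient substitute exists. Let $\mathsf g$ generate a cyclic group of known order below $2^\kappa$, with elements encoded as bit strings and operations that take time polynomial in $\kappa$. The *computational Diffie–Hellman assumption* for a sequence of such groups says that no probabilistic polynomial-time algorithm finds $\mathsf g^{\alpha\beta}$ from $(\mathsf g^\alpha,\mathsf g^\beta)$, for uniform exponents, with non-negligible probability. Real labels are read to polynomially many bits.

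**Theorem 5 (Setting D, computation).** *Under this assumption there is a sequence of Gaussian regression problems with $\tau=1$ for which the following holds. Settings B and C have polynomial-time learners with risk $O(1/\kappa)$ on complete $\kappa^3\times\kappa^3$ datasets. Every polynomial-time learner for Setting D, on complete datasets of any polynomial size, has risk at least $\frac1{12}-o(1)$.*

*Proof.* Let $u=(\mathsf g^\alpha,w,t_1)$ and $v=(\mathsf g^\beta,t_2)$. Here $\alpha,\beta$ are uniform exponents written with $\kappa$ bits, $w$ is a uniform bit string as long as a group element, and $t_1,t_2$ are uniform modulo $3\kappa$. Put $t=t_1+t_2\bmod3\kappa$.

If $t<2\kappa$, let $f(u,v)$ be $\kappa^{-1/2}$ times bit number $t$ of the concatenation of $\alpha$ and $\beta$. Otherwise let $f(u,v)=\langle\mathsf g^{\alpha\beta},w\rangle\bmod2$.

Within a training row, the values of $t$ are independent and uniform. By the likelihood-ratio bound used in Theorem 4, maximum likelihood misreads a given bit of $\alpha$ with probability at most

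$$\Big(1-\frac1{3\kappa}\cdot\frac1{9\kappa}\Big)^{\kappa^3}\le\exp(-\kappa/27).$$

The Setting C learner recovers $\alpha$ in this way. It evaluates $f$ from $(\mathsf g^\beta)^\alpha$ when $t\ge2\kappa$, and predicts $0$ otherwise. Its risk is at most $1/\kappa+\kappa\exp(-\kappa/27)$. Setting B is symmetric.

Suppose that a polynomial-time Setting D learner has risk at most $\frac1{12}-\delta$ for a fixed $\delta>0$ and infinitely many $\kappa$. The event $t\ge2\kappa$ has probability $\frac13$. Conditional on it, the mean absolute error is at most $(\frac14-3\delta)^{1/2}\le\frac12-3\delta$.

Given $(\mathsf g^\alpha,\mathsf g^\beta,w)$, we can generate an independent training set in polynomial time by choosing its exponents ourselves. We then draw $t_1,t_2$ conditional on $t\ge2\kappa$, run the learner, and guess $1$ with probability equal to its output. This predicts $\langle\mathsf g^{\alpha\beta},w\rangle\bmod2$ with advantage at least $3\delta-o(1)$. By Property 4, this contradicts the assumption. ∎

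## 4 Related work

We are not aware of an earlier inequality that bounds the risk in Setting D by the risks in Settings B and C for arbitrary learners. We group the closest results by setting, and then credit the techniques.

### 4.1 Results for Settings B and C

These settings are multi-task learning problems. Baxter (2000) and Maurer et al. (2016), among many others, bound their risks under assumptions such as a shared representation. Their guarantees for new tasks use labeled examples of those tasks. Theorem 1 takes one-sided guarantees as input, including those of learners that share information between tasks, and uses no label of either test object.

### 4.2 Results for Setting D

Two-step KRR is due to Pahikkala et al. (2014) and Romera-Paredes and Torr (2015). Schrynemackers et al. (2015) use the same scheme with trees. Stock et al. (2018), our starting point, relate it to Kronecker KRR and state a rate of order $\min(m,q)^{-1/4}$ for it.

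Wang et al. (2017) give generalization bounds for examples that share objects, in terms of fractional matchings. Graham et al. (2021) determine pointwise and uniform minimax rates for Hölder dyadic regression with object-level noise. Simchowitz et al. (2023) extrapolate from three blocks of a product distribution to the fourth, assuming a bilinear target with spectral decay.

Closest in generality is high-arity PAC learning. Coregliano and Malliaris (2024, 2025) show that, for finitely many labels, a class is learnable from complete grids under all product distributions exactly when a dimension of its one-dimensional slices is finite. This links rows, columns and zero-shot prediction at the level of distribution-free learnability. Our results compare the risks themselves, for each distribution and without any finite dimension. Chernikov and Towsner (2025) study learning from entire, exactly observed slices, which resembles a noiseless version of the situation in Lemma 1.

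### 4.3 Origins of the techniques

Running a learner on all possible labelings and then selecting among its outputs is the reduction of Hopkins et al. (2024) from agnostic to realizable learning. Here the labelings concern one row, the prior and the validation labels both come from a second learner, and this prior makes the cost proportional to that learner's divergence. The selection step uses standard PAC-Bayesian arguments (Zhang, 2006; Catoni, 2007). For $r=1$, Lemma 1 is the usual regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006).

The multilinear keys in Theorem 4 adapt the key predistribution schemes of Blom (1985) and Blundo et al. (1993). Lemma 1 can be read as an error-tolerant counterpart of the entropy bound on key sizes in the latter paper. Hiding a description of the target in small perturbations of its labels is a known device; see Bartlett et al. (1996). Theorem 5 combines it with the key exchange of Diffie and Hellman (1976).

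## 5 Conclusions

In this work we have compared the prediction settings of pairwise learning without fixing a function class. In noisy regression, the zero-shot minimax rate is the slower of the two one-sided rates, and a two-step method with an added validation step attains it. For tuples, the same collapse occurs at the top of the hierarchy, while the lower levels are separated by the exact exponent $(k-1)/r$.

The results assume that labels are independent given the objects and that the observation pattern does not depend on the data. Our constants are not optimized, and we do not know whether the doubling of the data can be avoided in Gaussian regression. It also remains open which nonlinear base learners admit an efficient reduction.

## References

- Bartlett, P., Long, P., and Williamson, R. (1996). Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.* 52.
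- Baxter, J. (2000). A model of inductive bias learning. *J. Artif. Intell. Res.* 12.
- Blom, R. (1985). An optimal class of symmetric key generation systems. *EUROCRYPT '84*.
- Blundo, C., De Santis, A., Herzberg, A., Kutten, S., Vaccaro, U., and Yung, M. (1993). Perfectly-secure key distribution for dynamic conferences. *CRYPTO '92*.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Chernikov, A. and Towsner, H. (2025). Higher-arity PAC learning, VC dimension and packing lemma. arXiv:2510.02420.
- Coregliano, L. and Malliaris, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.
- Coregliano, L. and Malliaris, M. (2025). A packing lemma for VCN$_k$-dimension and learning high-dimensional data. arXiv:2505.15688.
- Diffie, W. and Hellman, M. (1976). New directions in cryptography. *IEEE Trans. Inf. Theory* 22.
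- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Graham, B., Niu, F., and Powell, J. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2024). Realizable learning is all you need. *TheoretiCS* 3.
- Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. *JMLR* 17.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.
- Pahikkala, T., Stock, M., Airola, A., Aittokallio, T., De Baets, B., and Waegeman, W. (2014). A two-step learning approach for solving full and almost full cold start problems in dyadic prediction. *ECML PKDD*.
- Park, Y. and Marcotte, E. (2012). Flaws in evaluation schemes for pair-input computational predictions. *Nature Methods* 9.
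- Romera-Paredes, B. and Torr, P. (2015). An embarrassingly simple approach to zero-shot learning. *ICML*.
- Schrynemackers, M., Wehenkel, L., Babu, M. M., and Geurts, P. (2015). Classifying pairs with trees for supervised biological network inference. *Molecular BioSystems* 11.
- Simchowitz, M., Gupta, A., and Zhang, K. (2023). Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*.
- Stock, M., Pahikkala, T., Airola, A., De Baets, B., and Waegeman, W. (2018). A comparative study of pairwise learning methods based on kernel ridge regression. arXiv:1803.01575.
- Wang, Y., Guo, Z.-C., and Ramon, J. (2017). Learning from networked examples. *ALT*; arXiv:1405.2600.
- Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory* 52.

## Appendix: Auxiliary properties

**Property 1 (Gibbs variational principle).** *For a distribution $\pi$ and a bounded function $\phi$,*

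$$-\log\pi[\exp(-\phi)]=\min_\rho\{\rho[\phi]+\mathrm{KL}(\rho\|\pi)\},$$

*and the minimum is attained at $d\rho^*\propto\exp(-\phi)\,d\pi$.*

*Proof.* The expression in braces exceeds the left side by $\mathrm{KL}(\rho\|\rho^*)$. ∎

**Property 2 (Exp-concavity).** *For $z\in\mathcal A$ and a random element $X$ of $\mathcal A$,*

$$\tfrac12\|\mathbb EX-z\|^2\le-\log\mathbb E\exp\big(-\tfrac12\|X-z\|^2\big).$$

*Proof.* The Hessian of $a\mapsto\exp(-\frac12\|a-z\|^2)$ is a positive multiple of $(a-z)(a-z)^\top-\mathrm{Id}$. It is negative semidefinite when $\|a-z\|\le1$, so Jensen's inequality applies. ∎

**Property 3 (Contraction; Meir and Zhang, 2003).** *Let $\sigma_j$ be independent uniform signs. Suppose that $|\phi_j(y)-\phi_j(y')|\le|\psi_j(y)-\psi_j(y')|$ for all $j,y,y'$. Then, for every function $c$,*

$$\mathbb E\sup_y\Big\{c(y)+\sum_j\sigma_j\phi_j(y)\Big\}\le\mathbb E\sup_y\Big\{c(y)+\sum_j\sigma_j\psi_j(y)\Big\}.$$

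**Property 4 (Goldreich and Levin, 1989).** *Let $X$ and $Z$ be jointly distributed bit strings of polynomial length, and let $w$ be an independent uniform string as long as $X$. If a probabilistic polynomial-time algorithm predicts $\langle X,w\rangle\bmod2$ from $(Z,w)$ with non-negligible advantage over $\frac12$, then another such algorithm finds $X$ from $Z$ with non-negligible probability.*
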